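# A Parity Proof of the $\sqrt{17/2}$ Lower Bound for Depth Reduction in Explainable Planar $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Xiu's lower bound for depth reduction in explainable planar $k$-center clustering. The bound concerns an explicit ladder of $k$ four-point diamonds. With a budget of $k$ nonempty leaves, a threshold tree of depth $k-1$ achieves the optimal radius one, and any smaller depth costs at least $\sqrt{17/2}$. The original proof classifies all partitions of the ladder into at most $k$ parts of small diameter. We replace that classification by a parity observation: a cut splits at most one diamond, and splits it into one point and three. The only other ingredient is that a cluster of small diameter has at most four points, which we prove by turning the ladder through $45^\circ$. The argument is self-contained and uses no coloring and no table of distances.

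## 1 Introduction

In explainable clustering, the clusters must be the leaves of a tree of single-coordinate threshold tests. Dasgupta et al. [1] introduced this requirement for $k$-means and $k$-medians, and Laber and Murtinho [2] extended its study to $k$-center. Since a long sequence of tests is a poor explanation, Laber, Murtinho, and Oliveira [3] also took the depth of the tree into account.

Deng et al. [4] showed that limiting the depth is costly even in the plane. For $k$-center they built a ladder of diamonds on which the loss approaches a factor of 2, and Deng asked whether this factor is optimal [5, Open Problem 6]. Xiu [6] showed that it is not: on a rescaled tail of the same ladder, the loss is at least

$$\gamma:=\sqrt{17/2}=\sqrt{34}/2.$$

We know of no other proof of that result. Xiu first bounds the size of a cluster by four, using a four-coloring and a table of twelve distances. A second table of sixteen distances, an analysis of the boundary of the ladder, and an induction along an isometry then show that every partition into at most $k$ parts of small diameter consists of the diamonds themselves. Finally, the cuts that leave all diamonds intact are listed, separately for even and odd $k$.

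We prove the same theorem, for the same points, without the middle step. Once every nonempty leaf is known to hold four points, there is no need to determine which four. Every node receives an even number of points, whereas a cut through a diamond would produce two odd sides. We also replace the coloring by a direct argument whose only distance computations are $4^2+1^2=17$ and $3^2+3^2=18$.

The ladder is due to [4], and the theorem to [6]. We follow [6] in combining a four-point bound with the leaf budget, and in using the projected centers to show that a cut avoiding all diamonds can detach only an end of the ladder. Our contributions are the parity step and the proof of the four-point bound. No result of the cited papers is assumed.

## 2 Model and results

Let $X\subset\mathbb R^2$ be finite and nonempty. A *clustering* partitions $X$ and gives each part a center anywhere in $\mathbb R^2$. Its *radius* is the largest Euclidean distance from a point to the center of its part. The infimum of the radius over clusterings with at most $k$ nonempty parts is $\mathrm{OPT}(X,k)$.

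A *threshold tree* is a finite rooted binary tree with a *cut* $x<\theta$ or $y<\theta$, where $\theta\in\mathbb R$, at each internal node. The root receives $X$. Each internal node passes the points that satisfy its inequality to its left child and the rest to its right child. Either child may receive nothing. The *depth* of the tree is the length, in edges, of its longest root-to-leaf path.

The nonempty leaves, with any choice of centers, form a clustering. The infimum of its radius over trees with at most $k$ nonempty leaves, of any depth, is $\mathrm{OPT}_{\exp}(X,k)$.

For $j\ge0$, let $e_j\in\{0,1\}$ be the parity of $j$. The *diamonds* $Q_j$ and the *ladder* $X_k$ are given by

$$c_j=(2j+4e_j,\;2j-4e_j),\qquad Q_j=\{c_j\pm(1,0),\;c_j\pm(0,1)\},\qquad X_k=Q_0\cup\dots\cup Q_{k-1}.\tag{1}$$

**Theorem 1** (Xiu [6, Theorem 1]). *Let $k\ge1$. The ladder $X_k$ consists of $4k$ distinct integer points, and the following hold.*

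- *(i) $\mathrm{OPT}(X_k,k)=\mathrm{OPT}_{\exp}(X_k,k)=1$.*
- *(ii) Radius one is achieved by a threshold tree of depth $k-1$ with $k$ nonempty leaves.*
- *(iii) If a threshold tree has at most $k$ nonempty leaves and depth below $k-1$, then its radius on $X_k$ is at least $\gamma$ for every choice of centers.*

**Corollary 2** (Logarithmic depth; cf. [6, Corollary 2]). *Fix real numbers $H$ and $C<\gamma$. For all sufficiently large $k$, every threshold tree with at most $k$ nonempty leaves and depth at most $H\lceil\log_2(k+1)\rceil$ has radius greater than $C\cdot\mathrm{OPT}_{\exp}(X_k,k)$ on $X_k$.*

## 3 The ladder and its four rows

The similarity

$$\Psi(x,y)=\Big(\frac{x+y+1}{2},\;\frac{x-y+1}{2}\Big)$$

halves squared distances and takes each diamond to the corners of a unit square:

$$\Psi(Q_j)=\{2j,\,2j+1\}\times\{4e_j,\,4e_j+1\}.\tag{2}$$

We call the two coordinates of an image point its *column* and its *row*. Here is $\Psi(X_4)$:

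```
row 5    . . o o . . o o
row 4    . . o o . . o o
row 3    . . . . . . . .
row 2    . . . . . . . .
row 1    o o . . o o . .
row 0    o o . . o o . .
column   0 1 2 3 4 5 6 7
```

Columns $u$ and $u+2$ always belong to consecutive squares. Hence

$$\text{points of }\Psi(X_k)\text{ exactly two columns apart are at least three rows apart.}\tag{3}$$

**Lemma 3** (Four-point bound). *A subset of $X_k$ of diameter less than $\sqrt{34}$ has at most four points.*

*Proof.* Otherwise $\Psi(X_k)$ contains a five-point set $A$ whose squared distances are all below $17=4^2+1^2$. Two points of $A$ then differ by at most four in each coordinate, and if they differ by four in one coordinate, they agree in the other. No column has points in both rows 0 and 4, so $A$ misses one of these rows. The same holds for rows 1 and 5. Thus $A$ lies in two rows, one of which contains at least three of its points.

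Let $p$ be the leftmost point of $A$ in that row, and let $u$ be its column. By (3), the row has no point in column $u+2$, and at most one in columns $u+1$ and $u+3$ together. So it contains exactly three points of $A$, including a point $q$ in column $u+4$.

The remaining two points lie in the other row. They are within three columns of both $p$ and $q$, so their columns are among $u+1,u+2,u+3$. By (3), they cannot occupy both $u+1$ and $u+3$. One of them is therefore in column $u+2$, and (3) puts their row at least three away from the row of $p$ and $q$. The other is three columns from $p$ or from $q$, which gives a squared distance of at least $3^2+3^2>17$. This is a contradiction. $\square$

## 4 The depth forced by parity

We return to the original coordinates. Every cut can be written as $w<\theta$, where $w=x$ or $w=y+4$. For either choice, put $t_j=w(c_j)/2$. By (1),

$$t_j=j\ \text{ for all }j\text{ of one parity},\qquad t_j=j+2\ \text{ for all }j\text{ of the other}.\tag{4}$$

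The first parity is even when $w=x$ and odd when $w=y+4$. Since $t_j\equiv j\pmod 2$, the integers $t_j$ are distinct. The four points of $Q_j$ have $w$-values

$$2t_j-1,\quad 2t_j,\quad 2t_j,\quad 2t_j+1.\tag{5}$$

A *block* is a union $Q_a\cup\dots\cup Q_b$ of consecutive diamonds.

**Lemma 4** (Even cuts). *If a cut divides a block $Q_a\cup\dots\cup Q_b$ into two sets of even size, then one of these sets is $\varnothing$, $Q_a$, or $Q_b$.*

*Proof.* All $w$-values are integers, so replacing $\theta$ by $\lceil\theta\rceil-\frac12$ changes neither side. We may thus assume that $\theta=2n\pm\frac12$ for an integer $n$. By (5), the diamond $Q_j$ goes entirely left if $t_j<n$, goes entirely right if $t_j>n$, and is split into one point and three if $t_j=n$. The $t_j$ are distinct, so a split diamond would be the only one, and both sides would be odd. Hence no diamond of the block is split, and $n\notin\{t_a,\dots,t_b\}$.

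By (4), each integer $m$ with $a+2\le m\le b$ equals $t_m$ or $t_{m-2}$. Therefore $n\le a+1$ or $n\ge b+1$. In the first case, a diamond $Q_j$ of the block that goes left has $j\le t_j<a+1$, so it is $Q_a$. In the second, one that goes right has $j+2\ge t_j>b+1$, so it is $Q_b$. $\square$

*Proof of Theorem 1.* The points have integer coordinates by (1), and there are $4k$ of them by (2).

For (ii), given $j$, choose $w$ so that $t_j=j$. Then $t_{j+1}=j+3$, and $t_i\ge j+2$ for all $i\ge j+2$. By (5), the cut $w<2j+2$ sends $Q_j$ left and all later diamonds right. Applying these cuts in turn for $j=0,\dots,k-2$ gives a tree of depth $k-1$ whose leaves are the $k$ diamonds. With centers $c_j$, its radius is one.

For (i), the $2k$ points $c_j\pm(1,0)$ lie in $(1,0)+2\mathbb Z^2$, so their mutual distances are at least two. A clustering with at most $k$ parts puts two of them together and so has radius at least one. With (ii), this gives $1\le\mathrm{OPT}(X_k,k)\le\mathrm{OPT}_{\exp}(X_k,k)\le1$.

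For (iii), take a tree with at most $k$ nonempty leaves, and centers for which its radius is less than $\gamma$. Each nonempty leaf has diameter less than $2\gamma=\sqrt{34}$, so it holds at most four points by Lemma 3. As there are $4k$ points, each holds exactly four. Summing over the leaves below a node shows that every node receives an even number of points.

Suppose the set received by a node is a block of $m\ge2$ diamonds. The node is not a leaf, because it has more than four points. By Lemma 4, the set received by one of its children is a block of $m$ or $m-1$ diamonds. The root receives a block of $k$ diamonds, so we can descend in this way at least $k-1$ times. The tree therefore has depth at least $k-1$. $\square$

## 5 Logarithmic depth and the scope of the proof

*Proof of Corollary 2.* For large $k$ we have $H\lceil\log_2(k+1)\rceil<k-1$. By Theorem 1, the radius is then at least $\gamma>C=C\cdot\mathrm{OPT}_{\exp}(X_k,k)$. $\square$

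The proof covers arbitrary real thresholds, arbitrary centers, and trees with empty branches or redundant cuts. No pruning is needed, since Lemma 4 allows an empty side.

Xiu's intermediate rigidity theorem [6, Theorem 5] also describes partitions that do not come from trees. That statement is not part of Theorem 1, and we neither use nor reprove it. Xiu reports a Lean verification of the original proof, whereas the present proof has not been formalized. We do not address whether some constant factor $C\ge\gamma$ can be achieved at logarithmic depth on all planar instances.
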